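# HIDDEN ROTATIONS AND THE PATHWISE LIMITS OF PREDICTION IN A NOISY ENVIRONMENT

Claude

*Autonomous unpublished manuscript*

Let $\{(X_t,Y_t)\}_{t\in\mathbb Z}$ be stationary and ergodic, with $X_t$ finite valued and $Y_t$ real valued, and let $X_t$ be predicted from past values of $\mathbf Y$ under a bounded loss function. The Bayes envelope is the least asymptotic expected loss, yet a predictor may stay below it forever with positive probability. We ask by how much, measuring performance by the upper limit of the average loss. The answer is given by *hidden rotations*, random vectors that are moved by orthogonal matrices computed from the observations. For predictors that see the infinite noisy past, the infimum of the losses attainable with positive probability is the Bayes envelope of an observer who also knows every rotation driven by that past. No mixing is assumed. For predictors that start observing at time 1, the envelope of a smaller, two-sided class of rotations is always a lower bound. This bound is exact if the joint law of the past and the future of $\mathbf Y$ is not singular with respect to the product of their laws, and an example shows that this hypothesis cannot be omitted. In both exact cases, the limit also gives the value of a long clean training segment, and we characterize all random variables that can bound the asymptotic loss almost surely. If the joint process is nonsingular in the same sense, the bound holds for the lower limit of the average loss as well.

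*Key words and phrases.* Prediction with noise, strong converse, Bayes envelope, isometric extension, filter stability, exchange of intersection and supremum of $\sigma$-fields.

**1. Introduction.** Consider a jointly stationary and ergodic pair of sequences, a clean one $\mathbf X$ and a noisy one $\mathbf Y$. A predictor chooses an action $F_t(Y_1,\dots,Y_{t-1})$ and suffers the loss $l(F_t,X_t)$. The least asymptotic expected loss is the Bayes envelope $U(l,\mathbf P)$, which is computed from the law of $X_0$ given $Y_{-\infty}^{-1}$. When $\mathbf Y=\mathbf X$, Algoet [1] showed that this number also bounds the performance of every predictor on almost every path. Weissman and Merhav [14] proved such a strong converse for noisy observations under a conditional mixing condition, and observed that it fails without some condition. Their example is an alternating binary sequence about which the observations say nothing. A predictor that guesses the phase is right forever with probability $1/2$. A second example goes back to Blackwell [3]. If the $X_t$ are fair coin tosses and $Y_t=X_t\oplus X_{t+1}$, one correct guess of $X_1$ suffices for perfect prediction, although each $X_t$ is independent of all the observations.

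The closest later work is that of van Handel [13]. He proves pathwise optimality under a conditional $K$-property, and a version in probability under conditional weak mixing. He also shows that conditional weak mixing is necessary for that version when the observed $\sigma$-field is invariant, that is, when no new information arrives with time. These results give conditions under which $U(l,\mathbf P)$ is the fundamental limit. They leave open what the limit is otherwise, what structure allows a predictor to go below $U(l,\mathbf P)$, and how the best predictors operate.

The main contribution of this work is to answer these questions, in two settings described below, for the performance measure defined in [14], the upper limit of the average loss. In both examples above, a hidden sign is multiplied at each step by a sign that the observer knows. More generally, a hidden vector may evolve according to
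$$V_{t+1}=R_tV_t,$$
where $R_t$ is an orthogonal matrix determined by the observations. The error of an initial guess then never grows, so the vector can be followed forever with positive probability. We prove that for every stationary ergodic pair this is the only mechanism. No predictor can do better than a Bayesian observer who is told the present values of these hidden rotations.

Which rotations count depends on what is observed. A predictor that sees the infinite past can use those whose matrices are functions of the past, and the resulting bound is then exact without further assumptions. A predictor that starts at time 1 can use only those that can also be expressed through rotations whose matrices are functions of the future. The resulting bound is always valid. It is exact when the joint law of the past and the future of $\mathbf Y$ is not singular with respect to the product of their laws. This hypothesis concerns the observations alone, and holds, for instance, when $\mathbf Y$ is a hidden Markov process with countably many states.

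In these two cases we obtain more than the best value. The same number is the limit of the optimal expected loss when the predictor is given a long but finite clean training segment. Moreover, a random variable can be guaranteed as an almost sure bound on the asymptotic loss if and only if it satisfies the inequalities imposed by the Bayes problems with absolutely continuous priors.

The results also bear on nonlinear filtering, where Blackwell's example is the standard instance of a filter that does not forget its initial law. The phenomenon is tied to an invalid exchange of intersection and supremum of $\sigma$-fields; see [5, 8] for finite-state models, [12] for general ones and [10] for the role of symmetry. We show that, in the Cesàro mean, a filter started from an absolutely continuous law remembers nothing except hidden rotations. When the joint process is nonsingular in the above sense, the rotations are exactly what is lost in the exchange.

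Our approach starts from the theory of Furstenberg [7] and Zimmer [15], in which an extension that is not relatively weakly mixing contains an invariant module of finite rank. The idea of finding such modules in the spectrum of an averaged kernel is taken from there. That theory conditions on the whole sequence $\mathbf Y$, which generates an invariant $\sigma$-field. It gives the wrong answer for a causal observer, to whom even a two-point extension may be useless. We work instead with an increasing family of operators, one for each observation horizon. None of them need commute with the shift, but they turn out to agree on the range of the first, and this produces rotations with causal matrices.

Section 2 fixes the notation. Section 3 introduces hidden rotations and proves the lower bounds. Section 4 constructs predictors that approach them and derives the consequences. The Appendix contains a technical proof and the examples that separate the different bounds.

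**2. Notation conventions.** Let $T$ be an invertible, ergodic, measure-preserving transformation of a standard probability space $(\Omega,\mathcal F,\mathbf P)$. For a random element $f$ we write $Tf=f\circ T$ and $f_t=f\circ T^t$. The variable $X_0$ takes values in a finite set $\mathcal X$ and $Y_0$ is real valued. Every stationary ergodic pair has such a representation. All $\sigma$-fields are completed. We put
$$\mathcal Y_t=\sigma(Y_{-\infty}^{t-1}),\qquad \mathcal Y=\sigma(\mathbf Y),\qquad E_t=E(\,\cdot\,|\mathcal Y_t).$$
The Euclidean and Hilbert–Schmidt norms are denoted by $|\cdot|$, the $\ell^1$ norm by $|\cdot|_1$ and the norm of real $L^2(\mathbf P)$ by $\|\cdot\|$. We abbreviate $\frac1n\sum_{t=1}^n$ to $\operatorname{av}_{t\le n}$.

The loss function is a measurable map $l:\mathcal A\times\mathcal X\to[0,1]$, where $\mathcal A$ is any measurable space of actions. A predictor $F$ is a sequence of $\mathcal G_t$-measurable actions $F_t$, $t\ge1$. In the *ordinary setting* $\mathcal G_t=\sigma(Y_1^{t-1})$, and in the *infinite-past setting* $\mathcal G_t=\mathcal Y_t$. The average loss and the asymptotic performance of $F$ are
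$$L_F^n=\operatorname{av}_{t\le n}l(F_t,X_t),\qquad L_F=\limsup_{n\to\infty}L_F^n .$$

Let $e_x$, $x\in\mathcal X$, be the unit vectors of $\mathbb R^{\mathcal X}$, let $l_a=(l(a,x))_{x\in\mathcal X}$, and put $A_l(p)=\inf_a l_a\cdot p$ for $p\in\mathbb R^{\mathcal X}$. For a $\sigma$-field $\mathcal H$ define
$$\pi^{\mathcal H}=E(e_{X_0}|\mathcal H),\qquad U(l,\mathcal H)=EA_l(\pi^{\mathcal H}).$$
The Bayes envelope of [14] is $U(l,\mathbf P)=U(l,\mathcal Y_0)$.

We shall mix countably many predictors with $\mathcal G_t$-measurable weights and charge the mixture its mean loss. This is harmless. If the actions are drawn using independent uniform variables, the strong law shows that the average loss changes by $o(1)$ almost surely, and by Fubini's theorem the uniform variables can be fixed in advance.

Mixing provides a continuous substitute for the Bayes action. Given $0<\varepsilon\le1$, choose finitely many actions whose loss vectors are $\varepsilon$-dense, in the maximum norm, among all loss vectors. Give them weights proportional to $\exp(-\beta\, l_a\cdot p)$. The mean loss vector $\gamma(p)$ is a Lipschitz function of $p$, and for large $\beta$ it satisfies $\gamma(p)\cdot p\le A_l(p)+\varepsilon(1+|p|_1)$. Hence, for every $p\in\mathbb R^{\mathcal X}$ and every probability vector $q$,
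$$\gamma(p)\cdot q\le A_l(q)+2\varepsilon+3|p-q|_1. \tag{1}$$

The following property is assumed only where it is mentioned.

DEFINITION 1. A stationary process $\mathbf Z$ is *nonsingular* if the law of $(Z_{-\infty}^0,Z_1^\infty)$ is not singular with respect to the product of the laws of $Z_{-\infty}^0$ and $Z_1^\infty$.

A process is nonsingular if its past and future are conditionally independent given a variable with countably many values. This covers i.i.d. processes, periodic processes and hidden Markov processes with countably many states. Every absolutely regular process with countably many values is nonsingular as well. Indeed, across a long gap its law has a nonzero part that is absolutely continuous with respect to a product measure. This persists when the gap is filled with a suitable fixed word, and such a part is absolutely continuous with respect to the product of its own marginals.

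**3. Limitations on pathwise performance.** We begin with the objects in terms of which the limits are expressed.

DEFINITION 2. A random vector $V$ in $\mathbb R^d$, $d<\infty$, is a *(hidden) rotation* if
$$V\circ T=RV$$
for a $\mathcal Y$-measurable orthogonal matrix $R$. It is *forward* if $R$ can be chosen as a function of $Y_{-\infty}^0$, and *backward* if $R$ can be chosen as a function of $Y_1^\infty$. Let $\mathcal B$ be the $\sigma$-field generated by $\mathcal Y$ and all backward rotations. A forward rotation is *two-sided* if it is $\mathcal B$-measurable. We set
$$\mathcal K=\mathcal Y_0\vee\sigma(\text{forward rotations}),\qquad \mathcal J=\mathcal Y_0\vee\sigma(\text{two-sided rotations}).$$

By ergodicity, a rotation has constant length. Iterating the definition gives
$$V_t=C_tV,\qquad C_t=R_{t-1}\cdots R_0,$$
and $C_t$ is $\mathcal Y_t$-measurable when $V$ is forward. The $\sigma$-fields $\mathcal B$, $\mathcal Y\vee\mathcal K$ and $\mathcal Y\vee\mathcal J$ are invariant. Since $\mathcal Y_0\subset\mathcal J\subset\mathcal K$,
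$$U(l,\mathcal K)\le U(l,\mathcal J)\le U(l,\mathbf P).$$

If $R$ is a function of $Y_{-m}^0$, then $V$ is two-sided, because $V_{m+1}$ is backward. This applies to both examples of the Introduction, with $V=(-1)^{X_0}$. If $\mathbf Y$ is constant, then $\mathcal J=\mathcal K$ is the $\sigma$-field generated by the eigenfunctions of $T$. In general $U(l,\mathcal K)$ and $U(l,\mathcal J)$ differ, even when $\mathbf Y$ is i.i.d.; see the Appendix.

Call a rotation *normalized* if $E(VV^\top|\mathcal Y)=I$. The next lemma is proved in the Appendix.

LEMMA 1. (a) *Let $c$ range over the bounded vectors that depend on finitely many of $Y_{-1},Y_{-2},\dots$. The variables $c\cdot V$ with $V$ forward are dense in $L^2(\mathcal K)$, and those with $V$ two-sided are dense in $L^2(\mathcal J)$. If $c$ may depend on any finite set of observations, those with $V$ forward are dense in $L^2(\mathcal Y\vee\mathcal K)$, and those with $V$ backward are dense in $L^2(\mathcal B)$.*

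(b) *A nonzero forward rotation $V$ can be written as $BV'$, where $B$ is a bounded $\mathcal Y_0$-measurable matrix and $V'$ is a normalized forward rotation. If $V$ is two-sided, so is $V'$.*

The following theorem is the structural result on which the rest of the paper is built. It states that a fixed random variable $w$ carries no lasting information, usable by a causal observer, about anything other than rotations.

THEOREM 1. *Let $f\in L^2$ and let $w$ be bounded.*

(a) *If $E(f|\mathcal K)=0$, then $\operatorname{av}_{t\le n}\|E(wf_t|Y_{-\infty}^{t-1})\|\to0$.*

(b) *If $E(f|\mathcal J)=0$, then $\operatorname{av}_{t\le n}\|E(wf_t|Y_1^{t-1})\|\to0$.*

PROOF. We prove (a) in three steps and deduce (b) in a fourth. Assume $|w|\le1$. For $b\in\mathbb Z$ define operators on $L^2$ by
$$Q_{b,n}g=\operatorname{av}_{t\le n}w_{-t}E_b(w_{-t}g),$$
so that
$$\langle g,Q_{b,n}g\rangle=\operatorname{av}_{t\le n}\|E_b(w_{-t}g)\|^2. \tag{2}$$
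By stationarity $\|E_t(wf_t)\|=\|E_0(w_{-t}f)\|$, so (a) will follow from $\langle f,Q_{0,n}f\rangle\to0$.

Every subsequence of the integers $n$ has a further subsequence along which $Q_{b,n}$ converges in the weak operator topology, for every $b$, to some $Q_b$. Fix such a subsequence, and let $\mathcal R$ be the closure of the range of $Q_0$. It suffices to show that
$$\mathcal R\subset L^2(\mathcal K). \tag{3}$$
The operator $Q_b$ is self-adjoint and commutes with multiplication by bounded $\mathcal Y_b$-measurable functions. Since $E_b\le E_{b+1}$ and $TE_bT^{-1}=E_{b+1}$, and since Cesàro limits are unchanged by a shift of the index,
$$0\le Q_b\le Q_{b+1}\le I,\qquad TQ_bT^{-1}=Q_{b+1}. \tag{4}$$

*Step 1. The operators agree on $\mathcal R$.* Fix $b\ge0$ and put $\Delta=Q_b-Q_0$. By (4), the sequence $\langle w,Q_tw\rangle$ is nondecreasing and bounded, and
$$\|\Delta w_{-t}\|^2\le\langle w_{-t},\Delta w_{-t}\rangle=\langle w,(Q_{t+b}-Q_t)w\rangle\to0\qquad(t\to\infty).$$
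For bounded $g$ it follows that
$$\Delta Q_{0,n}g=\operatorname{av}_{t\le n}E_0(w_{-t}g)\,\Delta w_{-t}\to0$$
in norm. Thus $\Delta Q_0=0$, that is,
$$Q_b=Q_0\quad\text{on }\mathcal R,\qquad b\ge0. \tag{5}$$

*Step 2. Conditional inner products on $\mathcal R$ do not depend on the future.* Let $\eta\in\mathcal R$ and $b\ge0$. By (2) and (5),
$$\operatorname{av}_{t\le n}\|(E_b-E_0)(w_{-t}\eta)\|^2\to\langle\eta,\Delta\eta\rangle=0.$$
Hence, for bounded $g$,
$$(E_b-E_0)(\eta\, Q_{0,n}g)=\operatorname{av}_{t\le n}E_0(w_{-t}g)\,(E_b-E_0)(w_{-t}\eta)\to0$$
in norm. On the other hand, $\eta\,Q_{0,n}g\to\eta\,Q_0g$ weakly in $L^1$, so $(E_b-E_0)(\eta\,Q_0g)=0$. By continuity,
$$E_b(\xi\eta)=E_0(\xi\eta),\qquad \xi,\eta\in\mathcal R,\ b\ge0. \tag{6}$$

*Step 3. Spectral subspaces give rotations.* Fix $\lambda>0$, and let $M\subset\mathcal R$ be the spectral subspace of $Q_0$ for $[\lambda,1]$. It is closed under multiplication by bounded $\mathcal Y_0$-measurable functions. By (5), $\mathcal R$ reduces both $Q_0$ and $Q_1$, and their spectral projections agree on it. So $M$ is contained in the spectral subspace of $Q_1$ for $[\lambda,1]$, which is $TM$ by (4). Therefore
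$$T^{-1}M\subset M. \tag{7}$$

Apply the Gram–Schmidt procedure, conditionally on $\mathcal Y_0$, to a dense sequence in $M$. This yields $\phi_i\in M$ and $\Omega_i\in\mathcal Y_0$ such that $E_0(\phi_i\phi_j)=\delta_{ij}\mathbf 1_{\Omega_i}$ and every $h\in M$ equals $\sum_jE_0(h\phi_j)\phi_j$. Put $I(\omega)=\{i:\omega\in\Omega_i\}$, and let $r(\omega)$ be the cardinality of this set. By (2) and the conditional Bessel inequality, for every $m$,
$$\lambda\sum_{i\le m}\mathbf P(\Omega_i)\le\sum_{i\le m}\langle\phi_i,Q_0\phi_i\rangle=\lim_n\operatorname{av}_{t\le n}\sum_{i\le m}\|E_0(w_{-t}\phi_i)\|^2\le1.$$
Thus $Er\le1/\lambda$.

By (7) we can write $T^{-1}\phi_i=\sum_j a_{ij}\phi_j$ with $\mathcal Y_0$-measurable coefficients. By (6),
$$E_0(T^{-1}\phi_i\,T^{-1}\phi_j)=T^{-1}E_1(\phi_i\phi_j)=\delta_{ij}\,T^{-1}\mathbf 1_{\Omega_i}.$$
Consequently, the matrix
$$a(\omega)=\big(a_{ij}(\omega)\big)_{i\in I(T^{-1}\omega),\ j\in I(\omega)}$$
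has orthonormal rows. This forces $r\circ T^{-1}\le r$, so by ergodicity $r$ equals a finite constant $d$. If $d=0$, then $M=\{0\}$. Otherwise $a$ is an orthogonal $\mathcal Y_0$-measurable matrix, and the vector $V(\omega)=(\phi_i(\omega))_{i\in I(\omega)}$ satisfies $V\circ T^{-1}=aV$. Equivalently,
$$V\circ T=(a\circ T)^{-1}V,$$
and $a\circ T$ is a function of $Y_{-\infty}^0$. So $V$ is a forward rotation, and $M\subset L^2(\mathcal K)$. Letting $\lambda\downarrow0$ gives (3), and (a) is proved.

*Step 4. The ordinary setting.* Let $\mathcal N$ be the set of $f\in L^2$ for which the conclusion of (b) holds for all bounded $w$. It is a closed subspace, and by (a) it contains $L^2(\mathcal Y\vee\mathcal K)^\perp$.

It also contains $L^2(\mathcal B)^\perp$. To see this, it is enough to consider a bounded $f$ with $E(f|\mathcal B)=0$. Write $w=w'+w''$ with $w'=E(w|\mathcal B)$. Since $\mathcal B$ is invariant and contains $\mathcal Y$, we have $E(w'f_t|\mathcal Y)=0$. The forward rotations of the time-reversed system are the backward rotations of the original one. Applying (a) to $T^{-1}$, with $w''$ in the role of $f$ and $f$ in the role of $w$, therefore gives
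$$\operatorname{av}_{t\le n}\|E(w''f_t|Y_1^\infty)\|\to0.$$
Hence $f\in\mathcal N$.

It follows that $\mathcal N$ contains the orthogonal complement of $L^2(\mathcal Y\vee\mathcal K)\cap L^2(\mathcal B)$. This intersection is $L^2(\mathcal Y\vee\mathcal J)$. Indeed, approximate one of its elements by variables $c\cdot V$ with $V$ forward, as in Lemma 1(a), and condition on $\mathcal B$. The vector $E(V|\mathcal B)$ satisfies the same recursion as $V$, so it is a two-sided rotation. The reverse inclusion is clear.

It remains to treat a bounded $(\mathcal Y\vee\mathcal J)$-measurable $f$ with $E(f|\mathcal J)=0$. Because $V_t=C_tV$, the shift of $\mathcal J$ to time $t\ge0$ is $\mathcal J_t=\mathcal Y_t\vee\mathcal J$. Thus $E(f_t|\mathcal J_t)=0$, and
$$E(wf_t|\mathcal J_t)=E\big(\{E(w|\mathcal Y\vee\mathcal J)-E(w|\mathcal J_t)\}f_t\,\big|\,\mathcal J_t\big)\to0$$
in norm, by martingale convergence. Since $\sigma(Y_1^{t-1})\subset\mathcal J_t$, we obtain $f\in\mathcal N$. □

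From now on the two settings are treated together. We write
$$\mathcal H=\begin{cases}\mathcal J,&\text{in the ordinary setting},\\ \mathcal K,&\text{in the infinite-past setting},\end{cases}\qquad \pi=\pi^{\mathcal H}.$$
Let $\mathbf P'\ll\mathbf P$ have density $w$ and expectation $E'$. For bounded $f$ we have $E'|E'(f_t|\mathcal G_t)|=E|E(wf_t|\mathcal G_t)|$. Approximating $w$ in $L^1$ by bounded functions, we obtain from Theorem 1
$$\operatorname{av}_{t\le n}E'\big|E'(e_{X_t}|\mathcal G_t)-E'(\pi_t|\mathcal G_t)\big|_1\to0. \tag{8}$$
In words, the prior $\mathbf P'$ affects the long-run behavior of the filter only through the estimation of the rotations. The converse now follows quickly.

THEOREM 2. *In either setting, every predictor $F$ satisfies*
$$L_F\ge U(l,\mathcal H)\qquad\text{a.s.}$$

PROOF. Suppose that $\{L_F\le u\}$ has positive probability, and let $\mathbf P'$ be $\mathbf P$ conditioned on this event. Fatou's lemma gives $\limsup_nE'L_F^n\le u$. Since $F_t$ is $\mathcal G_t$-measurable, (8) gives
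$$E'L_F^n=\operatorname{av}_{t\le n}E'(l_{F_t}\cdot\pi_t)+o(1)\ge E'\operatorname{av}_{t\le n}A_l(\pi_t)+o(1).$$
By the ergodic theorem the right-hand side tends to $U(l,\mathcal H)$. Hence $u\ge U(l,\mathcal H)$. □

**4. Predictors that approach the limits.** The predictors of this section guess the initial value of a rotation and then follow it. With the infinite past at hand this is immediate, since $C_t$ is known. In the ordinary setting $C_t$ depends on observations that were never made, and approximating its factors separately would let the errors accumulate. This is where two-sidedness and nonsingularity are used.

4.1. *Following a rotation.* We replace the missing past by one fixed sequence. The device is familiar from Sinai's reduction of Hölder functions to one-sided ones [11], but no continuity is available here.

LEMMA 2. *Consider either a normalized forward rotation $V$ in the infinite-past setting, or a normalized two-sided rotation $V$ in the ordinary setting with $\mathbf Y$ nonsingular. For every $\delta>0$ there are $\mathcal G_t$-measurable orthogonal matrices $\hat C_t$ and a random orthogonal matrix $S$ such that*
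$$Z=\limsup_{n\to\infty}\operatorname{av}_{t\le n}|\hat C_t-C_tS|\qquad\text{satisfies}\qquad EZ\le\delta. \tag{9}$$

PROOF. In the first case take $\hat C_t=C_t$ and $S=I$. In the second case fix $\varepsilon>0$. By Lemma 1(a), there are a backward rotation $V^+$ and a bounded matrix $\psi$, depending on finitely many observations, with $\|V-\psi V^+\|\le\varepsilon$. Let $R^+$ and $C_t^+$ be the matrices associated with $V^+$, and put
$$K=E(V^+V^\top|\mathcal Y).$$
Then $K$ is bounded and $K\circ T=R^+KR^\top$, so $K_tC_t=C_t^+K$. Since $V$ is normalized,
$$I-\psi K=E\big((V-\psi V^+)V^\top\big|\mathcal Y\big),$$
and Bessel's inequality gives $E|I-\psi K|\le\varepsilon$. Also
$$|C_t-\psi_tC_t^+K|=|I-\psi_tK_t|.$$

Regard all these matrices as Borel functions of the observation sequence $y$. Choose orthogonal versions of $R$ and $R^+$ that depend only on $y_{-\infty}^0$ and $y_1^\infty$, respectively. Then $C_t(y)$ depends only on $y_{-\infty}^{t-1}$ and $C_t^+(y)$ only on $y_1^\infty$. By the ergodic theorem, on a Borel set of full measure,
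$$\lim_n\operatorname{av}_{t\le n}|C_t(y)-\psi_t(y)C_t^+(y)K(y)|\le\varepsilon.$$
Partition this set into finitely many Borel cells, on each of which $\sup|\psi|$ times the diameter of the values of $K$ is at most $\varepsilon$. Suppose that $y$ and $\tilde y$ lie in one cell and agree at all positive times. Then $\psi_tC_t^+$ has the same value at $y$ and $\tilde y$ for large $t$, and therefore
$$\limsup_n\operatorname{av}_{t\le n}|C_t(y)-C_t(\tilde y)|\le3\varepsilon. \tag{10}$$

Let $\mu^-$ and $\mu^+$ be the laws of $Y_{-\infty}^0$ and $Y_1^\infty$. Let $g$ be the density of the absolutely continuous part of the law of $\mathbf Y$ with respect to $\mu^-\times\mu^+$. By nonsingularity, some cell $\Gamma$ has $\int_\Gamma g\,d(\mu^-\times\mu^+)>0$. For a past $z$ put
$$D_z=\{\mathbf Y\in\Gamma,\ (z,Y_1^\infty)\in\Gamma\}.$$
By Fubini's theorem,
$$\int\mathbf P(D_z)\,\mu^-(dz)\ge\int_\Gamma g(y)\,\mu^-\{z:(z,y_1^\infty)\in\Gamma\}\,(\mu^-\times\mu^+)(dy)>0.$$
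Fix $z$ with $\mathbf P(D_z)>0$. On $D_z$, the observable matrices $C_t(z,Y_1^{t-1})$ approximate $C_t$ in the sense of (10).

To raise the probability of success, we let the observer choose when to start. By ergodicity, $\tau=\min\{j\ge0:T^j\omega\in D_z\}$ is finite almost surely. It is $\mathcal Y$-measurable, so for some $m$ there is a function $\tau'$ of $Y_{-m}^m$, with nonnegative integer values, such that $\mathbf P(\tau'\ne\tau)\le\varepsilon$. The time
$$s=m+1+\tau'\circ T^{m+1}$$
is a function of $Y_1^{2m+1}$, and $T^s\omega\in D_z$ with probability at least $1-\varepsilon$. Define
$$\hat C_t=C_{t-s}(z,Y_{s+1}^{t-1})\qquad\text{for }t>\max(s,2m+1),$$
and $\hat C_t=I$ otherwise. Since $C_{t-s}(T^s\omega)=C_tC_s^{-1}$, the choice $S=C_s^{-1}$ gives $EZ\le3\varepsilon+2\sqrt d\,\varepsilon$. □

4.2. *The best attainable performance.* We can now show that the bounds of Theorem 2 are exact.

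THEOREM 3. *Consider the infinite-past setting, or the ordinary setting with $\mathbf Y$ nonsingular. For every $\varepsilon>0$ there are finitely many predictors $F^1,\dots,F^N$ such that*
$$\mathbf P\Big\{\min_{i\le N}L_{F^i}\le U(l,\mathcal H)+\varepsilon\Big\}\ge1-\varepsilon.$$
*Consequently,*
$$\inf_F\ \operatorname{ess\,inf}L_F=U(l,\mathcal H). \tag{11}$$

PROOF. Let $\varepsilon<1$ and take $\gamma$ as in (1). By Lemma 1, there are a normalized rotation $V$, forward or two-sided according to the setting, and a bounded matrix $\Theta$, depending on finitely many of $Y_{-1},Y_{-2},\dots$, such that
$$E|\pi-\Theta V|_1\le\varepsilon. \tag{12}$$
Here we have combined the rotations needed for the coordinates of $\pi$ into one, normalized it, and approximated the resulting coefficients by functions of finitely many observations. The matrix $\Theta_t$ is $\mathcal G_t$-measurable for all large $t$, and the predictions at the remaining times are immaterial. Since $\Theta V$ is $\mathcal H$-measurable, the ergodic theorem, (1) and (12) give
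$$\lim_n\operatorname{av}_{t\le n}\gamma(\Theta_tV_t)\cdot e_{X_t}=E\{\gamma(\Theta V)\cdot\pi\}\le U(l,\mathcal H)+5\varepsilon\qquad\text{a.s.}$$

Take $\hat C_t$ and $S$ from Lemma 2 and put $W=S^{-1}V$. Then $|W|=\sqrt d$ and $V_t=C_tSW$. For $v\in\mathbb R^d$, let $F^v$ be the predictor with loss vector $\gamma(\Theta_t\hat C_tv)$ at time $t$. We have
$$|\hat C_tv-V_t|\le|v-W|+\sqrt d\,|\hat C_t-C_tS|,$$
and hence
$$L_{F^v}\le U(l,\mathcal H)+5\varepsilon+c\,(|v-W|+Z)\qquad\text{a.s.},$$
where $c>0$ depends only on $\gamma$, $\Theta$ and $d$. Take $\delta=\varepsilon^2/c$ in (9), and let $v$ range over a finite $(\varepsilon/c)$-net of the sphere of radius $\sqrt d$. With probability at least $1-\varepsilon$, one of these predictors has $L_{F^v}\le U(l,\mathcal H)+7\varepsilon$. As $\varepsilon$ is arbitrary, this proves the first assertion, and (11) follows with Theorem 2. □

The limit (11) is not only a measure of luck. Let $U_m$ be the infimum of $EL_F$ over predictors that may also use the clean segment $X_1^m$ at times $t>m$.

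COROLLARY 1. *Under the hypotheses of Theorem 3, $U_m\downarrow U(l,\mathcal H)$ as $m\to\infty$.*

PROOF. On each path, a predictor that uses $X_1^m$ coincides with one of finitely many predictors that do not. Thus $U_m\ge U(l,\mathcal H)$ by Theorem 2. Conversely, the index of the best predictor in Theorem 3 is measurable with respect to $\bigvee_m(\sigma(X_1^m)\vee\mathcal G_m)$. For large $m$ it can therefore be selected at time $m$ with error probability at most $\varepsilon$. This gives $U_m\le U(l,\mathcal H)+3\varepsilon$. □

The case in which nothing can be gained is described as follows.

COROLLARY 2. *In the ordinary setting with $\mathbf Y$ nonsingular, the following are equivalent.*

(i) $\pi^{\mathcal J}=\pi^{\mathcal Y_0}$.

(ii) *For every $\mathbf P'\ll\mathbf P$,*
$$\operatorname{av}_{t\le n}E'\big|E'(e_{X_t}|Y_1^{t-1})-E(e_{X_t}|Y_1^{t-1})\big|_1\to0.$$

(iii) *For every loss function and every predictor, $L_F\ge U(l,\mathbf P)$ a.s.*

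PROOF. By stationarity and martingale convergence, $E(e_{X_t}|Y_1^{t-1})-\pi^{\mathcal Y_0}_t\to0$ in probability. Hence (i) and (8) imply (ii). Under (ii), the proof of Theorem 2 applies with $\pi^{\mathcal Y_0}$ in place of $\pi$, which gives (iii). Finally, (iii) and (11) give $U(l,\mathcal J)\ge U(l,\mathcal Y_0)$. For the loss $l(a,x)=|a-e_x|^2/2$, with $a$ a probability vector,
$$U(l,\mathcal Y_0)-U(l,\mathcal J)=\tfrac12\|\pi^{\mathcal J}-\pi^{\mathcal Y_0}\|^2,$$
and (i) follows. □

4.3. *All attainable performances.* A predictor that gains on some paths loses on others, and we now describe every possible compromise. For $\mathbf P'\ll\mathbf P$, put $p_t=E'(e_{X_t}|\mathcal G_t)$ and
$$\rho_n(\mathbf P')=\operatorname{av}_{t\le n}E'A_l(p_t)=\inf_FE'L_F^n.$$
This is the Bayes risk under $\mathbf P'$ for the horizon $n$.

THEOREM 4. *Assume the hypotheses of Theorem 3, and let $\mathbf P'$ range over the probability measures with bounded density with respect to $\mathbf P$.*

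(a) *The limit $\rho(\mathbf P')=\lim_n\rho_n(\mathbf P')$ exists and equals $\inf_FE'L_F$. It depends only on the restriction of $\mathbf P'$ to $\mathcal Y\vee\mathcal H$.*

(b) *Let $\Lambda$ be an integrable random variable. There is a predictor with $L_F\le\Lambda$ a.s. if and only if*
$$E'\Lambda\ge\rho(\mathbf P')\qquad\text{for all }\mathbf P'. \tag{13}$$

Condition (13) has the form of Blackwell's criterion for approachability [2]. The substance is in part (a). The measure $\mathbf P'$ is in general not stationary, and the upper limit in $L_F$ is taken separately on each path. The rotations provide nearly optimal predictors whose average losses nearly converge.

PROOF OF THEOREM 4. Fatou's lemma gives $\inf_FE'L_F\ge\limsup_n\rho_n(\mathbf P')$. For the opposite direction, let $\kappa$ bound the density of $\mathbf P'$. Take $\gamma,\Theta,V,\hat C_t,S,W$ as in the proof of Theorem 3, leaving $\delta$ in (9) free. Below, $c$ denotes constants that do not depend on $\delta$. The bounded martingale $m_t=E'(W|\mathcal G_t)$ converges $\mathbf P'$-a.s. to a vector $m_\infty$. Let $F$ have loss vector $\gamma(\hat p_t)$, where $\hat p_t=\Theta_t\hat C_tm_t$.

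We first bound the expected loss of $F$. For large $t$,
$$p_t-\hat p_t=E'(e_{X_t}-\pi_t|\mathcal G_t)+E'(\pi_t-\Theta_tV_t|\mathcal G_t)+\Theta_tE'\big((C_tS-\hat C_t)W\big|\mathcal G_t\big).$$
The three terms are controlled in the Cesàro mean by (8), by (12), and by (9) with Fatou's lemma, respectively. Using (1), we obtain
$$\limsup_n\{E'L_F^n-\rho_n(\mathbf P')\}\le2\varepsilon+3\kappa(\varepsilon+c\delta). \tag{14}$$

Next we bound the oscillation of $L_F^n$. The map $(\omega,v)\mapsto(T\omega,R(\omega)v)$ preserves the product of $\mathbf P$ and the standard Gaussian measure on $\mathbb R^d$. By Birkhoff's theorem,
$$h_n(v)=\operatorname{av}_{t\le n}\gamma(\Theta_tC_tv)\cdot e_{X_t}$$
converges for almost every $(\omega,v)$. The functions $h_n$ are uniformly Lipschitz in $v$. Thus, for almost every $\omega$, they converge at every $v$, and in particular at $v=Sm_\infty$. Since $\limsup_n|L_F^n-h_n(Sm_\infty)|\le cZ$ holds $\mathbf P'$-a.s., we get
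$$L_F\le\liminf_nL_F^n+2cZ,\qquad\mathbf P'\text{-a.s.}$$
Fatou's lemma and (14) now give
$$E'L_F\le\liminf_n\rho_n(\mathbf P')+2\varepsilon+3\kappa\varepsilon+5\kappa c\delta.$$
Letting $\delta\to0$ and then $\varepsilon\to0$ proves the first assertion of (a). The second follows from (8), because $\pi_t$ is $(\mathcal Y\vee\mathcal H)$-measurable.

Necessity in (b) follows from (a). For sufficiency, let $\mathcal S$ be the set of $\Lambda\in L^1$ such that $L_F\le\Lambda$ a.s. for some $F$. This set is nonempty and is stable under the addition of nonnegative integrable functions. It is convex, because predictors can be mixed.

We claim that it is closed in $L^1$. It suffices to consider $\Lambda_k\to\Lambda$ a.s., with $L_{F^k}\le\Lambda_k$. Choose times $n_k$ such that $n_{k+1}/n_k\to\infty$ and
$$\mathbf P\Big\{\sup_{n\ge n_k}L^n_{F^{k+1}}>\Lambda_{k+1}+1/k\Big\}\le2^{-k}.$$
On $[n_k,n_{k+1}]$, let $F$ pass from $F^k$ to $F^{k+1}$ with mixing weights that are linear in $\log t$. The weights change by $o(1/t)$ per step. Summation by parts shows that, for $n\in[n_k,n_{k+1}]$, the average $L_F^n$ is within $o(1)$ of a convex combination of $L^n_{F^k}$ and $L^n_{F^{k+1}}$. The Borel–Cantelli lemma gives $L_F\le\Lambda$ a.s., which proves the claim.

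If $\Lambda\notin\mathcal S$, the Hahn–Banach theorem provides a bounded $w$ with
$$E(w\Lambda)<\inf_{\Lambda'\in\mathcal S}E(w\Lambda').$$
The infimum is finite, so $w\ge0$, and $w$ can be normalized to be the density of some $\mathbf P'$. By (a) the right-hand side is then $\rho(\mathbf P')$, so (13) fails. □

4.4. *The lower limit of the average loss.* The strong converse of [14] is stated for the lower limit of $L_F^n$. Our bound holds in that form too when the joint process is nonsingular. The link is the $\sigma$-field
$$\mathcal T=\bigcap_{k\ge1}\big(\mathcal Y_0\vee\sigma(X_{-\infty}^{-k})\big).$$
The identity $\mathcal T=\mathcal Y_0$ is the sufficient condition for pathwise optimality given in [13]. The next theorem identifies $\mathcal T$ whether or not that identity holds.

THEOREM 5. *Suppose that $\{(X_t,Y_t)\}$ generates $\mathcal F$ and is nonsingular. Then*
$$\mathcal T=\mathcal K=\mathcal J.$$
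*In either setting, every predictor satisfies*
$$\liminf_{n\to\infty}L_F^n\ge U(l,\mathcal J)\qquad\text{a.s.}, \tag{15}$$
*and no larger constant has this property.*

PROOF. A forward rotation satisfies $V=(C_t\circ T^{-t})V_{-t}$, where the matrix is orthogonal and $\mathcal Y_0$-measurable. For fixed $k$, the distance in $L^2$ from $V_{-t}$ to the functions of $(X,Y)_{-\infty}^{-k}$ tends to zero as $t\to\infty$. Hence $\mathcal J\subset\mathcal K\subset\mathcal T$.

For the reverse inclusion, let $f$ be the indicator of an event that depends on finitely many coordinates. Put $g^{(t)}=E(f|\mathcal Y_0\vee\sigma(X_{-\infty}^{-t}))$. By reverse martingale convergence, $g^{(t)}\to g=E(f|\mathcal T)$ a.s. Breiman's ergodic theorem [4] states that $\operatorname{av}_{t\le n}\varphi^{(t)}\circ T^t\to E\varphi$ a.s. whenever $\varphi^{(t)}\to\varphi$ a.s. and $\sup_t|\varphi^{(t)}|$ is integrable. Therefore
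$$\operatorname{av}_{t\le n}\big(f_t-g^{(t)}\circ T^t\big)^2\to\|f-g\|^2\qquad\text{a.s.} \tag{16}$$
Here $g^{(t)}\circ T^t$ is a $[0,1]$-valued Borel function of the joint past $(X,Y)_{-\infty}^0$ and of $Y_1^{t-1}$. For large $t$, the variable $f_t$ depends only on the joint future $(X,Y)_1^\infty$.

By nonsingularity, the set of pairs of a past and a future for which (16) holds has positive product measure. Fix a past whose section has positive measure, and substitute it for the true past. This gives an ordinary predictor of $\{f_t\}$ whose average squared loss tends to $\|f-g\|^2$ with positive probability. Theorem 2, with $f$ in place of $X_0$, yields
$$\|f-E(f|\mathcal J)\|\le\|f-E(f|\mathcal T)\|.$$
As $\mathcal J\subset\mathcal T$, the two conditional expectations coincide. Such indicators span a dense subspace of $L^2$, so $\mathcal T=\mathcal J$.

To prove (15) we use a martingale argument of the kind found in [1, 13]. Fix $k\ge1$ and let $\mathcal F_t=\mathcal Y_t\vee\sigma(X_{-\infty}^{t-k})$. The variable
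$$l(F_t,X_t)-E\{l(F_t,X_t)|\mathcal F_t\}$$
is $\mathcal F_{t+k}$-measurable. Along each residue class modulo $k$, these variables form a bounded martingale difference sequence, so their average tends to zero a.s. By the ergodic theorem, $\liminf_nL_F^n\ge U(l,\mathcal F_0)$ a.s. As $k\to\infty$ the right-hand side tends to $U(l,\mathcal T)=U(l,\mathcal J)$. Finally, $\mathbf Y$ inherits nonsingularity from the joint process, so Theorem 3 shows that the constant is best possible. □

4.5. *Remark.* Two restrictions remain. First, in the ordinary setting with a singular observation process, we have proved only the lower bound. The Appendix shows that it can be strict, and we have no formula for the exact value in that case. Second, (15) does not extend to all ergodic pairs. As pointed out in [13], a theorem of Conze [6] gives weakly mixing systems without observations in which the Bayes strategy is beaten along a random sequence of times. There $\mathcal J$ is trivial, so by Theorem 2 such an advantage cannot persist for all large times. For pathwise results under special noise models, see also [9].

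## APPENDIX

PROOF OF LEMMA 1. Each of the three classes of rotations contains the constant 1 and is closed under direct sums and tensor products. Each family in (a) is therefore an algebra of bounded functions that contains the constants and generates the stated $\sigma$-field. Density follows from the monotone class theorem.

For (b), put $\Sigma=E(VV^\top|\mathcal Y)$, so that $\Sigma\circ T=R\Sigma R^\top$. For $b\ge0$ the matrix $R$ is $\mathcal Y_{b+1}$-measurable, and stationarity gives
$$\|\Sigma-E_b\Sigma\|=\|R(\Sigma-E_{b+1}\Sigma)R^\top\|=\|\Sigma-E_{b+1}\Sigma\|.$$
Letting $b\to\infty$ shows that $\Sigma$ is $\mathcal Y_0$-measurable. Its eigenvalues are invariant and hence constant. Write $\Sigma=ODO^\top$, where $D$ is the constant diagonal matrix of nonzero eigenvalues and $O$ is $\mathcal Y_0$-measurable with orthonormal columns. The vector $V'=D^{-1/2}O^\top V$ satisfies $E(V'V'^\top|\mathcal Y)=I$. Since $V$ lies in the range of $\Sigma$ almost surely, $V=OD^{1/2}V'$. Moreover,
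$$V'\circ T=R'V',\qquad R'=D^{-1/2}(O\circ T)^\top ROD^{1/2}.$$
The matrix $R'$ is a function of $Y_{-\infty}^0$. It is orthogonal because $V'$ and $V'\circ T$ both have conditional second moment $I$. If $V$ is $\mathcal B$-measurable, so is $V'$. □

*Example of i.i.d. observations for which $U(l,\mathcal K)<U(l,\mathcal J)$.* Let the $\xi_t$ be independent fair signs and, independently, let the $\upsilon_t$ be i.i.d. uniform on $(0,1)$. Put $N_t=\lfloor e^{1/\upsilon_t}\rfloor$ and let $Y_t=(\xi_t,N_t)$, coded as a real number. Let $V_0$ be a fair sign independent of $\mathbf Y$, and set
$$V_{t+1}=\xi_{t-N_t}V_t,\qquad X_t=(1+V_t)/2.$$
We use the absolute loss on $[0,1]\times\{0,1\}$, for which $U(l,\mathbf P)=1/2$.

Fix $a\ge0$. The gap between the two largest of $1/\upsilon_0,\dots,1/\upsilon_{t-1}$ is of order $t$ in probability. So, with probability tending to one, the largest of $N_0,\dots,N_{t-1}$ exceeds all the others by more than $4(t+a)$. On this event the product $C_t=\prod_{0\le j<t}\xi_{j-N_j}$ contains, exactly once, a sign $\xi_s$ with $s<-3t-4a$. Hence
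$$\|E(C_t|Y_{-a}^{t+a})\|\to0\qquad\text{for every }a. \tag{A.1}$$

Every bounded random variable has the form $w=c+c'V_0$, with $c$ and $c'$ bounded functions of $\mathbf Y$. If $w$ is invariant, then $c$ is constant and $E(c'C_tc'_t)=E(c')^2$ for all $t$. Approximating $c'$ by functions of finitely many observations and using (A.1), we get $c'=0$. So the system is ergodic. For general $w$ we have $E(wV_t|\mathcal Y)=c'C_t$, and the same approximation gives $\|E(wV_t|Y_1^{t-1})\|\to0$. The proof of Theorem 2 now applies with $\pi=(1/2,1/2)$, and shows that every ordinary predictor has $L_F\ge1/2$ a.s. By Theorem 3, $U(l,\mathcal J)=1/2$. On the other hand, $V_0$ is a forward rotation, so $U(l,\mathcal K)=0$.

If $\xi_{t-N_t}$ is replaced by $\xi_{t+N_t}$, the same argument gives (A.1) with $Y_{-\infty}^{t+a}$ in place of $Y_{-a}^{t+a}$, and then $U(l,\mathcal K)=1/2$. In this case $V_0$ is a rotation that determines $X_0$ and is of no use in either setting.

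*Example showing that nonsingularity cannot be omitted from Theorem 3.* Return to the recursion $V_{t+1}=\xi_{t-N_t}V_t$ and enlarge the observations. For each $s\in\mathbb Z$ and $n\ge1$, independently choose $n$ signs uniformly at random subject to their product being $\xi_s$. Include the $j$th of them in the observation at time $s+n+j$. Each observation now contains countably many signs and can again be coded as a real number. The new process $\mathbf Y$ is a factor of an i.i.d. process.

The sequence $Y_1^\infty$ determines every $\xi_s$. Thus $V_1$ is a backward rotation, $V_0$ is two-sided, and $U(l,\mathcal J)=0$. However, the window $Y_{-a}^{t+a}$ contains all $n$ signs attached to a pair $(s,n)$ only if $n\le t+2a+1$ and $s+n+1\ge-a$. This requires $s\ge-t-3a-2$. Incomplete collections are independent of $\xi_s$, so the sign singled out in the preceding example remains hidden and (A.1) still holds. As before, the system is ergodic and every ordinary predictor has $L_F\ge1/2$ a.s.
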